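\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Polynomial stability of invariant embeddings\\ in the critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a finite group $G$ act orthogonally on a real inner product space of
dimension $d$. Sorting based embeddings separate its orbits with $2d$ output
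coordinates and are then bi-Lipschitz, but the known polynomial bounds on their
distortion require more coordinates. We show that $2d$ coordinates suffice for
distortion polynomial in $d$ if the sorted coorbits are read out by a nonlinear
map. The exponent is absolute. For groups of signed permutations, such as those
acting on point clouds and graphs, the entire bound is independent of the group.

For sign retrieval, a linear readout is enough: we construct a sorting based
embedding into $\R^{2d-1}$ with distortion at most $114d^4$. Without a readout,
Balan and Wang conjectured that the distortion in this dimension is always
exponential.
\end{abstract}

\section{Introduction}

Data often come with an arbitrary choice, such as an ordering of points or a
global sign. We model this by a finite group $G$ acting orthogonally on a real
inner product space $V$ of dimension $d$, and we compare inputs using
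$\dist(v,w) := \min_{g\in G}\norm{v-gw}_V$. A feature map $h : V\to\R^D$ that
removes the ambiguity should have three properties.
\begin{enumerate}
\item \emph{Invariance and separation.} Its fibres are exactly the orbits.
\item \emph{Economy.} The dimension $D$ is close to the least one for which the
first property can be achieved continuously.
\item \emph{Stability.} It satisfies
\begin{equation}\label{eq:bilip}
 c\dist(v,w)\le\norm{h(v)-h(w)}_2\le C\dist(v,w),\qquad v,w\in V,
\end{equation}
with a moderate ratio $C/c$. The least such ratio is the \emph{distortion} of $h$.
\end{enumerate}
The first property can always be achieved with $D=2d$, and in general this
number cannot be lowered by more than two (Remark~\ref{rem:dimension}). We call
it the \emph{critical dimension}. This paper is about how much stability is
available there.

\subsection{Sorting-based embeddings}

Given windows $\Phi=(\phi_i)_{i=1}^N$ in $V$, let
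$\beta_\Phi(v)\in\R^{\abs{G}\times N}$ be the matrix whose $i$-th column lists
the numbers $\langle v,g\phi_i\rangle_V$, $g\in G$, in decreasing order. A
\emph{sorting based embedding} is a map $\gamma=\alpha\circ\beta_\Phi$, where the
\emph{readout} $\alpha:\R^{\abs G\times N}\to\R^D$ is linear.

Such maps originate in work of Balan, Haghani and Singh \cite{BHS}. Generic
choices separate orbits with $D=2d$ or $D=2d+1$ \cite{BHS,BT2,CIMP,DG}. Balan,
Tsoukanis and Wellershoff \cite{BTW}, extending \cite{BHS,BT1}, proved that every
orbit separating $\gamma$ satisfies \eqref{eq:bilip}. Their argument uses
compactness, and they raise the problem of bounding $c$ from below. The same
qualitative statement holds for all positively homogeneous, continuous, piecewise
linear invariants; see \cite[Theorem~1.2]{T} and the references given there.

Good quantitative bounds are known in larger dimensions. Mixon and Qaddura
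\cite{MQ} obtain distortion polynomial in $\abs G$ from sufficiently many
Gaussian windows. For $S_m$ acting on the rows of $\R^{m\times n}$, Dym,
Wellershoff, Tsoukanis, Levy and Balan \cite{DWTLB} prove separation with
$D=(2m-1)n$, and polynomial distortion with $D$ of order $mn$ up to logarithmic
factors. Cahill, Iverson, Mixon and Willey \cite{CIMW} showed that a well chosen
readout can improve stability. For $G=\{\pm1\}$, they approach the optimal
distortion $\sqrt2$ with $D=d(d+1)/2$.

Random constructions meet a barrier at the critical dimension. A pair of linear
pieces of $\gamma$ gives rise to a matrix of size $D\times2d$. A Gaussian matrix
of this size has a singular value below $\delta$ with probability scaling like
$\delta^{D-2d+1}$, and there are exponentially many pairs of pieces. For
$D=2d+O(1)$, a union bound therefore only gives an exponentially small $c$.

In the simplest example, exponential instability is expected to be real. Let
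$G=\{\pm1\}$. The map $x\mapsto(\abs{\langle x,\phi_i\rangle})_{i=1}^D$ can
separate orbits precisely when $D\ge2d-1$ \cite{BCE}, and it can have bounded
distortion when $D\ge(2+\epsilon)d$ \cite{BW,BCMN}. Balan and Wang \cite{BW}
conjectured that, for $D=2d-1$, its distortion is exponential in $d$ for
\emph{every} choice of windows. We know of no earlier polynomial bound in
dimension $2d+O(1)$ for this group, even among arbitrary invariant maps.

\subsection{Results}

We show that the critical dimension is compatible with polynomial distortion. Let
$d_G$ be the dimension of the space $V^G$ of invariant vectors.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C_0$ with the following property. For every finite
group $G$, there is $K_G>0$ such that every orthogonal action of $G$ on a space
$V$ of dimension $d$ admits an invariant, positively homogeneous, piecewise linear
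map
\[
 h:V\to\R^{2d-d_G}
\]
of distortion at most $K_G\,d^{C_0}$. If $G$ acts by signed permutations of an
orthonormal basis, then $K_G$ may be replaced by an absolute constant.
\end{theorem}

By \cite[Theorem~2]{BTW}, an invariant Lipschitz map into a Hilbert space is a
Lipschitz function of any orbit separating sorting based embedding. Thus $h$ is a
Lipschitz readout of every orbit separating $\beta_\Phi$.

For sign retrieval, we save one more coordinate, get a small exponent and keep
the readout linear.

\begin{theorem}\label{thm:sign}
Let $G=\{\pm1\}$ act on $\R^d$ by scalar multiplication. There are finitely many
windows $\Phi$ and a linear map $\alpha$ such that
$\alpha\circ\beta_\Phi:\R^d\to\R^{2d-1}$ has distortion at most $114d^4$.
\end{theorem}

The proof of Theorem~\ref{thm:sign} is based on a planar graph attached to the
input. The proof of Theorem~\ref{thm:main} is a quantitative form of the removal
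of singularities of Gromov and Eliashberg \cite{GE}, in the version used for
Haefliger's embedding theorem \cite{Sz}. We start with an antisymmetric function
of two points that stays away from zero and convert it into a difference
$q(x)-q(y)$, one block of coordinates at a time. We use only three blocks, and we
appeal to randomness only to avoid events whose codimension is proportional to
$d$. This keeps all losses polynomial. Quantitative embeddings of complexes were
also studied by Gromov and Guth \cite{GG}, whose constants depend on the
dimension.

\begin{remark}
Both theorems concern existence. Our exponent $C_0$ is very large, we do not
estimate $K_G$ for general groups, and we do not obtain polynomial evaluation time
or a polynomial number of windows. We also do not know whether the readout in
Theorem~\ref{thm:main} can be linear for every group.
\end{remark}

\subsection{Examples}

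We first record two classical obstructions and then turn to applications.

\begin{remark}[The dimension is optimal up to an additive constant]
\label{rem:dimension}
Let $G=\{\pm1\}$ and $d=2^k+1$. If $h:\R^d\to\R^D$ is continuous, invariant and
separates orbits, then $(u,v)\mapsto h(u+v)-h(u-v)$ is odd in each variable and
has no zero on $S^{d-1}\times S^{d-1}$. By Hopf's theorem \cite{Hopf}, such a map
can only exist if $\binom Di$ is even for $D-d<i<d$. This fails for
$D=2^{k+1}-1=2d-3$. Since we may pad $h$ with zeros, $D\ge2d-2$.
\end{remark}

\begin{remark}[Polynomial growth is necessary]
The following argument is due to Khot and Naor \cite{KN}. Take a linear code in
$\mathbb F_2^d$ of dimension at least $d/2$ and minimum distance $\gtrsim d$, and
let its dual $G$ act on $\R^d$ by sign changes. On the cube $\{\pm1\}^d$, an
invariant $h$ has its Fourier coefficients supported in the code. Let $x,y$ be
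independent and uniform on the cube, and let $x^i$ be $x$ with its $i$-th sign
changed. Parseval's identity gives
\[
 d\cdot\mathbb E\norm{h(x)-h(y)}_2^2\lesssim
 \sum_{i=1}^d\mathbb E\norm{h(x)-h(x^i)}_2^2\le4dC^2.
\]
Since $\abs G\le2^{d/2}$, we have $\mathbb E\dist(x,y)^2\gtrsim d$. Hence
$C/c\gtrsim\sqrt d$. The worst case of the optimal distortion among signed
permutation groups in the critical dimension is therefore $d^{\Theta(1)}$.
\end{remark}

\begin{example}[Point clouds]
Let $S_m$ permute the rows of $\R^{m\times n}$. Then $d_G=n$, so
Theorem~\ref{thm:main} gives distortion $O((mn)^{C_0})$ with $D=(2m-1)n$. This is
exactly the dimension in which \cite{DWTLB} proves separation.
\end{example}

\begin{example}[Graphs and signals]
Weighted graphs on $m\ge2$ unlabelled vertices correspond to $d=\binom m2$ and
$d_G=1$. They embed into $\R^{m(m-1)-1}$ with distortion polynomial in $m$. The
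same holds for signals in $\R^m$ up to cyclic shifts, with $D=2m-1$.
\end{example}

\section{Linear readouts stabilise sign retrieval}

Both of our embeddings have two halves. The first is a finite-to-one map $\tau$,
and the second separates the points in each fibre of $\tau$.

\begin{lemma}\label{lem:fibres}
Let $\tau$ and $q$ be maps from a metric space $(X,\dist)$ into normed spaces.
Assume that, for all $x,y\in X$, there is $y'\in X$ with $\tau(y')=\tau(x)$ and
$\dist(y,y')\le\norm{\tau(x)-\tau(y)}$. Assume also that $q$ is $L$-Lipschitz and
that $\norm{q(x)-q(y)}\ge c\dist(x,y)$ whenever $\tau(x)=\tau(y)$. Then, for all
$x,y\in X$,
\[
 \dist(x,y)\le(1+L/c)\bigl(\norm{\tau(x)-\tau(y)}+L^{-1}\norm{q(x)-q(y)}\bigr).
\]
\end{lemma}

\begin{proof}
We have $\dist(x,y)\le\dist(y,y')+c^{-1}\norm{q(x)-q(y')}$ and
$\norm{q(x)-q(y')}\le\norm{q(x)-q(y)}+L\dist(y,y')$.
\end{proof}

For the rest of this section, $G=\{\pm1\}$ and $\tau(x):=(\abs{x_j})_{j=1}^d$.
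The case $d=1$ is trivial, so let $d\ge2$.

Place the indices $1,\dots,d$ in this order on a circle. For $k\ne j$, let
$\ell(k,j)\in[d-1]$ be the number of forward steps from $k$ to $j$, and let
$(k,j)$ be the set of indices strictly between them on this arc. Fix a smooth
function $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on
$[1,\infty)$ and $\abs{\psi'}\le2$. For $x\ne0$, define
\[
 R_k:=2d^{3/2}\frac{\abs{x_k}}{\norm x_2}-d,\qquad
 b_{kj}:=\psi\bigl(R_k-\ell(k,j)\bigr),\qquad
 c_{kj}:=b_{kj}\prod_{i\in(k,j)}(1-b_{ij}).
\]
Informally, $k$ reaches $R_k$ steps forward, and $j$ attaches itself to the nearest
index behind it that reaches it. The sum of the $c_{kj}$ over $k$ telescopes, and
we have
\begin{equation}\label{eq:parents}
 \sum_{k\ne j}c_{kj}\le1,\qquad
 b_{kj}>0\implies\abs{x_k}>\frac{\norm x_2}{2\sqrt d}.
\end{equation}
Let $(e_j)$ be the standard basis. Set $q(0):=0$ and
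\[
 q(x):=\sum_{j=1}^d\sum_{k\ne j}c_{kj}\sgn(x_k)\,x_j\,
 \bigl(e_{\max\{k,j\}}-e_{\min\{k,j\}}\bigr).
\]
This map is even and positively homogeneous. By \eqref{eq:parents}, it is smooth
away from the origin. Its values lie in the hyperplane $H\cong\R^{d-1}$ of vectors
whose entries sum to zero.

\begin{lemma}\label{lem:upper}
The map $q$ is $13d^2$-Lipschitz.
\end{lemma}

\begin{proof}
We differentiate at a unit vector $x$ in a unit direction $\xi$. By
\eqref{eq:parents}, the derivatives of the factors $x_j$ contribute at most
$\sqrt2\norm\xi_1\le\sqrt{2d}$.

The vector $(c_{kj})_k$ is affine in each $b_{ij}$, and has $\ell^1$-norm at most
one for $b_{ij}\in\{0,1\}$. Hence
$\sum_k\abs{\partial c_{kj}/\partial b_{ij}}\le2$. For each $i$, at most one $j$
has $\psi'(R_i-\ell(i,j))\ne0$. The derivative of $x/\norm x_2$ has $\ell^1$-norm
at most $\sqrt d$, so $\sum_{i,j}\abs{\partial_\xi b_{ij}}\le4d^2$. The derivatives
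of the $c_{kj}$ thus contribute at most $8\sqrt2d^2$.
\end{proof}

Let $\Gamma$ be the simple graph on $[d]$ in which $k$ and $j$ are adjacent if
$c_{kj}+c_{jk}>0$. We draw its edges as chords of the circle.

\begin{lemma}\label{lem:planar}
No two edges of $\Gamma$ cross. Consequently, every cycle of $\Gamma$ visits its
vertices in circular order or in the reverse order.
\end{lemma}

\begin{proof}
Suppose that $c_{kj},c_{k'j'}>0$ and that the two chords cross. After exchanging
their roles if necessary, the circular order is $k,k',j,j'$. Then
$R_{k'}>\ell(k',j')\ge\ell(k',j)+1$. So $b_{k'j}=1$, and $c_{kj}=0$, which is a
contradiction.

If an edge of a cycle had vertices of that cycle on both sides, then the path
through the remaining vertices would cross it. This proves the second assertion.
\end{proof}

The parity argument in the next proof is of the kind familiar from Kasteleyn's
orientations of planar graphs \cite{Kas}.

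\begin{lemma}\label{lem:lower}
If $\tau(x)=\tau(y)$, then $\norm{q(x)-q(y)}_2\ge\dist(x,y)/(2d^2)$.
\end{lemma}

\begin{proof}
We may assume that $x\ne\pm y$. Choose an index $o$ maximising $\abs{x_o}$.
Replacing $y$ by $-y$ if necessary, assume that $y_o=x_o$. Write
$x_j=s_j\abs{x_j}$ with $s_j\in\{\pm1\}$ and put $J:=\{j: x_j\ne y_j\}$. The
coefficients $c_{kj}$ are the same for $x$ and $y$. Therefore,
\[
 q(x)-q(y)=\sum_{\substack{k<j\\ \abs{\{k,j\}\cap J}=1}}a_{kj}s_ks_j(e_j-e_k),
 \qquad a_{kj}:=2\bigl(c_{kj}\abs{x_j}+c_{jk}\abs{x_k}\bigr).
\]
Consider the pairs in this sum with $a_{kj}>0$. They are edges of $\Gamma$. Orient
such an edge from $k$ to $j$ if $s_ks_j=1$, and from $j$ to $k$ otherwise. If each
edge carries the flow $a_{kj}$, then $q(x)-q(y)$ is the vector of net inflows.

\emph{There is no directed cycle.} Every edge joins $J$ to its complement, so a
cycle has an even number of vertices $i_1<\dots<i_{2p}$. By
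Lemma~\ref{lem:planar}, it is directed only if
\[
 s_{i_1}s_{i_2}=s_{i_2}s_{i_3}=\dots=s_{i_{2p-1}}s_{i_{2p}}=-s_{i_1}s_{i_{2p}}.
\]
The product of the first $2p-1$ terms equals their common value, because $2p-1$
is odd. It also equals $s_{i_1}s_{i_{2p}}$, which is a contradiction.

\emph{Some edge carries a large flow.} Since $R_o\ge d$, we have $b_{oi}=1$ for all
$i\ne o$. So the $c_{ki}$ with $k\in\{o\}\cup(o,i)$ sum to one, and one of them is
at least $1/d$. Call the corresponding $k$ the parent of $i$. Choose $j\in J$ with
$\abs{x_j}\ge\norm{x-y}_2/(2\sqrt d)$. Passing repeatedly to the parent gives a path
from $j\in J$ to $o\notin J$. By \eqref{eq:parents} and
$\norm{x-y}_2\le2\norm x_2$, all its vertices $i$ satisfy
$\abs{x_i}\ge\norm{x-y}_2/(4\sqrt d)$. One of its edges joins $J$ to the complement,
and this edge carries a flow $a\ge\norm{x-y}_2/(2d^{3/2})$.

Let $S$ consist of the head of this edge and of all vertices reachable from it by
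directed paths. No edge leaves $S$, and the tail is not in $S$. The net inflow into
$S$ is thus at least $a$, so that $\norm{q(x)-q(y)}_2\ge a/\sqrt d$.
\end{proof}

It remains to replace $q$ by a linear combination of magnitudes. Here we follow
\cite[Section~3]{CIMW}.

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Every smooth even function on the sphere is the cosine transform of a continuous
function \cite[Section~3.5]{Sch}. Hence there is a continuous map
$\rho:S^{d-1}\to H$ with
\[
 q(x)=\int_{S^{d-1}}\abs{\langle x,\phi\rangle}\rho(\phi)\,\mathrm d\nu(\phi),
\]
where $\nu$ is the uniform probability measure. Partition the sphere into finitely
many Borel sets $U_i$ of diameter at most $\epsilon$, pick $\phi_i\in U_i$, and put
$\tilde q(x):=\sum_i\abs{\langle x,\phi_i\rangle}\int_{U_i}\rho\,\mathrm d\nu$. At
almost every unit vector $x$, the derivative of $\tilde q-q$ has norm at most
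\[
 \max_\phi\norm{\rho(\phi)}_2\cdot
 \bigl(\epsilon+2\nu\{\phi:\abs{\langle x,\phi\rangle}\le\epsilon\}\bigr).
\]
This bound is independent of $x$ and tends to zero with $\epsilon$. We may thus
assume that the even map $\tilde q-q$ has Lipschitz constant at most $1/(4d^2)$.

By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, Lemma~\ref{lem:fibres} applies to
$\tau$ and $\tilde q$ on $\R^d/\{\pm1\}$ with $L=14d^2$ and $c=1/(4d^2)$. For $y'$,
take the vector with the signs of $y$ and the magnitudes of $x$. The map
$\gamma:=(\tau,\tilde q/L)$ into $\R^d\oplus H$ therefore satisfies
\[
 \frac{\dist(x,y)}{57\sqrt2\,d^4}\le\norm{\gamma(x)-\gamma(y)}_2\le\sqrt2\dist(x,y).
\]
It is a linear function of $\beta_\Phi$, where $\Phi$ consists of the $e_j$ and the
$\phi_i$.
\end{proof}

\section{Preliminaries for the proof of \texorpdfstring{Theorem~\ref{thm:main}}{Theorem 1}}

From now on, $\norm\cdot$ without a subscript is the maximum norm, and
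$\R_+:=[0,\infty)$.

\subsection{Weighted words}

Let $A$ be a finite alphabet and let $W\subseteq A^d$ be a non-empty set of words.
For $t\in\R_+^d$ and $w\in W$, define
\[
 [t,w]:=\sum_{k=1}^dt_k\,e_{(k,w_k)}\in\R^{[d]\times A},\qquad
 X(W):=\{[t,w]:t\in\R_+^d,\ w\in W\}.
\]
We say that $[t,w]$ has \emph{weight} $t_k$ and \emph{letter} $w_k$ in
\emph{position} $k$. The weight map $\tau([t,w]):=t$ is the restriction of a linear
map and is $1$-Lipschitz on $X(W)$. Moreover,
\begin{equation}\label{eq:words}
 \norm{[t,w]-[t',w]}=\norm{t-t'},\qquad
 \norm{[t,w]-[t,w']}=\max_{k\,:\,w_k\ne w'_k}t_k.
\end{equation}
We will deduce Theorem~\ref{thm:main} from the following statement, which does not
involve a group.

\begin{proposition}\label{prop:words}
There is an absolute constant $C_1$ such that the following holds. If $P\ge2d$ is an
integer and $\abs W\le P^d$, then there is a positively homogeneous, piecewise linear
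map $X(W)\to\R^{2d}$ whose distortion with respect to the maximum norms is at most
$P^{C_1}$.
\end{proposition}

\subsection{Sorting twice}

Let $G$ act orthogonally on a space $V$ of dimension $d\ge1$. A
\emph{$(K,Q)$-chart} consists of a finite $G$-set $U$ and an equivariant, positively
homogeneous, piecewise linear map $\lambda:V\to\R_+^U$ with two properties. First,
\[
 \norm{v-v'}_V\le\norm{\lambda(v)-\lambda(v')}_1\le K\norm{v-v'}_V .
\]
Secondly, there are at most $Q^d$ subsets of $U$ of size $d$ such that every
$\lambda(v)$ is supported in one of them.

\begin{lemma}\label{lem:chart}
Let $V_1:=(V^G)^\perp$ be non-zero. Then $V_1$ has a $(Qd,Q)$-chart, where
$d=\dim V$ and the integer $Q\ge2$ depends only on $G$. If $G$ acts on $V$ by signed
permutations, we may take $Q=2$.
\end{lemma}

\begin{proof}
Concatenating $(K_i,Q)$-charts gives a $(\sum_iK_i,Q)$-chart of an orthogonal direct
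sum. Up to equivariant isometry, $G$ has finitely many irreducible orthogonal
representations. For the first assertion, it thus suffices to find some chart for
each of them.

Take an invariant polytope inside the unit ball with the origin in its interior. Let
$U$ be its set of non-empty proper faces and let $b_F$ be the average of the vertices
of $F\in U$. By barycentric subdivision, every $v$ is uniquely of the form
$\sum_F\lambda_F(v)b_F$ with $\lambda(v)\ge0$ supported in a chain of faces. The map
$\lambda$ is equivariant, continuous and linear on each of finitely many simplicial
cones. It is a chart because $\norm{b_F}_V\le1$.

For signed permutations, split $V$ according to the orbits of $G$ on the coordinate
axes and consider one summand $\R^m$. If it has no non-zero invariant vector, let
$\lambda(v)$ list the positive and negative parts of the entries of $v$. This is a
$(\sqrt m,2)$-chart. Otherwise, the entries of an invariant vector have equal moduli.
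After changing signs of basis vectors, the invariant vectors are the multiples of
$\mathbf 1$ and $G$ acts by ordinary permutations. On $\mathbf 1^\perp$, put
$\lambda(v):=v-(\min_iv_i)\mathbf 1$. The orthogonal projection of $\lambda(v)$ onto
$\mathbf 1^\perp$ is $v$, and $\lambda(v)$ is supported in one of $m\le2^{m-1}$ sets of
size $m-1$. So this is a $(2m,2)$-chart.
\end{proof}

The next lemma is a metric version of a standard fact: after two barycentric
subdivisions, the quotient of a simplicial complex by a finite group is again a
simplicial complex \cite[Section~III.1]{Bre}.

\begin{lemma}\label{lem:twice}
Let $V$ have dimension $d$ and a $(K,Q)$-chart. There are a set $W$ of at most
$(Qd^2)^d$ words of length $d$ and an invariant, positively homogeneous, piecewise
linear map $\iota:V\to X(W)$ such that
\[
 \frac{\dist(v,v')}{2d^3}\le\norm{\iota(v)-\iota(v')}\le4K\dist(v,v').
\]
\end{lemma}

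\begin{proof}
For a non-negative vector $x$ and a non-empty set $S$ of indices, let $(\calD x)_S$ be
the length of the set of $s>0$ for which $\{i:x_i>s\}=S$. Thus $\calD x$ records the
gaps between the sorted entries of $x$. It is supported on a chain of subsets of the
support of $x$, and $x=\sum_S(\calD x)_S\mathbf 1_S$. The level sets of $x$ and $y$
differ for a set of $s$ of length at most $\norm{x-y}_1$. If $x$ and $y$ each have at
most $d$ non-zero entries, it follows that
\[
 d^{-1}\norm{x-y}_1\le\norm{\calD x-\calD y}_1\le2\norm{x-y}_1 .
\]
Hence the equivariant, piecewise linear map $\mu:=\calD\circ\calD\circ\lambda$ satisfies
\begin{equation}\label{eq:mu}
 d^{-2}\norm{v-v'}_V\le\norm{\mu(v)-\mu(v')}_1\le4K\norm{v-v'}_V .
\end{equation}

The non-zero entries of $\mu(v)$ are indexed by members of a sequence
$\calC_1\subset\dots\subset\calC_d$. Here $\calC_k$ is a chain of $k$ non-empty subsets
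of $U$, and $\calC_d$ is a maximal chain in one of the sets provided by the chart.
There are at most $Q^d(d!)^2$ such sequences. Let the letters be the $G$-orbits of
chains, let $W$ consist of the words $(G\calC_1,\dots,G\calC_d)$, and put
\[
 \iota(v):=\sum_{k=1}^d\mu(v)_{\calC_k}\,e_{(k,G\calC_k)} .
\]
This is an invariant linear function of $\mu(v)$. We claim that
\begin{equation}\label{eq:quotient}
 \norm{\iota(v)-\iota(v')}_1=\min_{g\in G}\norm{\mu(v)-\mu(gv')}_1 .
\end{equation}
The inequality ``$\le$'' is clear. Let $(\calC_k)$ and $(\calC'_k)$ be sequences for $v$
and $v'$, and let $I:=\{k:G\calC_k=G\calC'_k\}$. Equality holds for any $g$ such that
$g\calC'_k=\calC_k$ for all $k\in I$. If $I\neq\emptyset$, choose $g$ so that this is true
for $k_0:=\max I$. For $k\in I$, both $\calC_k$ and $g\calC'_k$ are then subchains of
$\calC_{k_0}$. They lie in one orbit, so their members have the same cardinalities.
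Since the members of a chain have distinct cardinalities, the two subchains coincide.
This proves \eqref{eq:quotient}.

The lemma follows from \eqref{eq:mu} and \eqref{eq:quotient}, because
$\iota(v)-\iota(v')$ has at most $2d$ non-zero entries.
\end{proof}

\subsection{Short differences and the median weight}

Let $W$ and $P$ be as in Proposition~\ref{prop:words}, write $X:=X(W)$, and assume
that $d\ge16$. In particular, $P\ge32$. Partition the set $[d]$ of output coordinates
into \emph{blocks} $B_1,B_2,B_3$ of size at most $\lceil d/3\rceil\le3d/8$. For
$a\in\R^d$, write
\[
 \norm a_{(i)}:=\max_{j\notin B_i}\abs{a_j}.
\]
This maximum involves at least $5d/8$ coordinates.

A \emph{difference} is a vector $z=x-y$ with $x,y\in X$ and $\tau(x)=\tau(y)$.
Equivalently,
\begin{equation}\label{eq:difference}
 z=\sum_{k\in I}t_k\bigl(e_{(k,w_k)}-e_{(k,w'_k)}\bigr),
\end{equation}
where $t_k\ge0$ and the words $w,w'\in W$ differ in every position of $I$. We call $z$
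\emph{short} if we can take $\abs I\le d/2$. A random linear map handles short
differences. We will use that, for $\xi$ uniform on $[-1,1]$,
\begin{equation}\label{eq:smallball}
 \mathbb P(\abs{a\xi+b}\le s)\le s/\abs a,\qquad a\ne0,\ b\in\R,\ s>0 .
\end{equation}

\begin{lemma}\label{lem:short}
Let $\kappa:=P^{-32}$. There is a linear map $f:\R^{[d]\times A}\to\R^d$ with matrix
entries in $[-1,1]$ such that $\norm{f(z)}_{(i)}\ge\kappa\norm z$ for all short
differences $z$ and $i=1,2,3$.
\end{lemma}

\begin{proof}
Choose the entries independently and uniformly in $[-1,1]$. There are at most
$P^{2d}2^d(2/\kappa)^{d/2}$ short differences of norm one whose weights are multiples
of $\kappa$. By \eqref{eq:smallball}, the probability that
$\norm{f(z)}_{(i)}\le2d\kappa$ for one of them and some $i$ is at most
\[
 3P^{2d}2^d(2/\kappa)^{d/2}(P\kappa)^{5d/8}\le3(P^3\kappa^{1/8})^d=3P^{-d}<1.
\]
Fix $f$ outside this event. Given any short difference $z$ of norm one, round its
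weights down to multiples of $\kappa$. This preserves the norm and changes $f(z)$ by
at most $d\kappa$. Hence $\norm{f(z)}_{(i)}\ge d\kappa\ge\kappa$.
\end{proof}

Let $r(x)$ be the $(\lfloor d/2\rfloor+1)$-th largest weight of $x\in X$. The function
$r$ is $1$-Lipschitz, positively homogeneous and piecewise linear. At most $d/2$ weights
are larger than $r(x)$, and at most $d/2$ are smaller. Put
\[
 X_1:=\{x\in X:r(x)=1\},\qquad Y:=\{(x,y)\in X_1\times X_1:\tau(x)=\tau(y)\}.
\]
The following observation confines our problem to a bounded range of scales.

\begin{lemma}\label{lem:scales}
Let $(x,y)\in Y$ and $z:=x-y$. If $\norm z<1$, then $z$ is short. If $\norm z>1$, then
$z=z'+z''$ for differences $z',z''$ such that $z'$ is short, $\norm{z'}=\norm z$ and
$\norm{z''}\le1$.
\end{lemma}

\begin{proof}
In the first case, $z$ only involves positions of weight less than one. In the second,
let $z'$ be the part of $z$ in the positions of weight greater than one.
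\end{proof}

The set $X_1$ is unbounded, so we truncate it. With $x\wedge b$ denoting the entrywise
minimum, define the pseudometric
\[
 \varrho_b(x,x'):=\norm{x\wedge b-x'\wedge b},\qquad b\ge1 .
\]
It is non-decreasing in $b$ and makes $X_1$ totally bounded. On $Y$, we use the same
symbol for the maximum of $\varrho_b$ over the two components.

\begin{lemma}\label{lem:truncate}
Let $R\ge1$ and $(x,y),(x',y')\in Y$. If $\norm{x-y}\le R$ and
$s:=\varrho_{R+1}((x,y),(x',y'))<1$, then $\norm{(x-y)-(x'-y')}\le2s$.
\end{lemma}

\begin{proof}
Consider one position. If its weight in $x$ is at most $R$, then truncation affects
none of the four vectors there, and the bound follows. If the weight exceeds $R$, then
$x$ and $y$ have the same letter there. Since $s<R$, both $x'$ and $y'$ have this letter
as well. So $x-y$ and $x'-y'$ vanish in that position.
\end{proof}

\section{The proof of \texorpdfstring{Theorem~\ref{thm:main}}{Theorem 1}}

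We keep the notation of the last subsection. For $\Lambda\ge P$, a
\emph{$\Lambda$-scheme} consists of a linear map $f:\R^{[d]\times A}\to\R^d$ and a map
$E:Y\to\R^d$ with the following properties.
\begin{enumerate}
\item[(S1)] The matrix entries of $f$ are bounded by $\Lambda$, and
$\norm{f(z)}_{(i)}\ge\norm z/\Lambda$ for all short differences $z$ and $i=1,2,3$.
\item[(S2)] We have $E(y,x)=-E(x,y)$ and $\norm{E(x,y)}\le\Lambda$. The map $E$ is
$\Lambda$-Lipschitz for $\varrho_\Lambda$ and vanishes when $\norm{x-y}\le1/\Lambda$.
\item[(S3)] The map $F(x,y):=f(x-y)+E(x,y)$ satisfies
$\norm{F(x,y)}\ge\norm{x-y}/\Lambda$ on $Y$.
\end{enumerate}
We call the block $B_i$ \emph{realised} if, for every $j\in B_i$,
\[
 E_j(x,y)=u_j(x)-u_j(y),
\]
where $u_j:X_1\to[-\Lambda,\Lambda]$ is $\Lambda$-Lipschitz for $\varrho_\Lambda$ and is
built from affine functions by finitely many linear combinations, maxima and minima.
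All these conditions remain true when $\Lambda$ is increased. Our aim is a scheme in
which all three blocks are realised.

The first scheme is the one place where we need general position with no dimensions to
spare. We get it from the pigeonhole principle: a step function with at most $d-1$
jumps is constant on one of $d$ disjoint open intervals. This use of step functions was
suggested by the Hobby--Rice theorem \cite{HR}.

\begin{lemma}[Base case]\label{lem:base}
There is a $\Lambda$-scheme with $\Lambda\le P^{C_2}$, where $C_2$ is an absolute
constant.
\end{lemma}

\begin{proof}
Take $f$ and $\kappa$ from Lemma~\ref{lem:short}. Put $\theta:=\kappa/6$ and
$n:=\lceil4d/\theta\rceil$. For a difference $z$ with $\norm z=1$ and $s\in[0,1)$, define
a rounding $z^s$ entrywise by
\[
 z^s_a:=\sgn(z_a)\,\frac{\lfloor n\abs{z_a}+s\rfloor}{n}.
\]
Then $\norm{z^s}=1$, $(-z)^s=-z^s$ and $\norm{f(z^s)-f(z)}\le2d/n\le\theta/2$. By
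\eqref{eq:difference}, the numbers $\abs{z_a}$ take at most $d$ non-zero values. Each
value causes at most one jump of $s\mapsto z^s$, and the value one causes none. Hence
there are at most $d-1$ jumps.

For a non-zero vector $\omega$, let $\varsigma_j(\omega)$ be the sign of $f_j(\omega)$.
If $f_j(\omega)=0$, use instead the sign of the first non-zero entry of $\omega$ in some
fixed order. Thus $\varsigma_j$ is odd and takes values in $\{\pm1\}$. Let $\chi$ equal
one on $[0,2\theta]$, vanish on $[3\theta,\infty)$ and be affine in between. Define
\[
 T_j(z):=\theta\,\chi(\norm{f(z)})\cdot
 d\int_{(j-1)/d}^{j/d}\varsigma_j(z^s)\,\mathrm ds,\qquad j\in[d].
\]
The map $T$ is odd and $\norm{T(z)}\le\theta$. We claim that
\begin{equation}\label{eq:formal}
 \norm{f(z)+T(z)}\ge\theta/2 .
\end{equation}
This is clear if $\norm{f(z)}\ge2\theta$. Otherwise, choose $j$ such that $z^s$ is
constant for $s\in((j-1)/d,j/d)$, and let $\varsigma$ be the value of $\varsigma_j(z^s)$
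there. Then $T_j(z)=\theta\varsigma$ and
$\varsigma f_j(z)\ge\varsigma f_j(z^s)-\theta/2\ge-\theta/2$. This proves
\eqref{eq:formal}.

For two differences $z,z'$ of norm one, the set of $s$ with $z^s\ne(z')^s$ has length at
most $n\norm{z-z'}_1\le4dn\norm{z-z'}$. Also, $\norm{f(z)-f(z')}\le4d\norm{z-z'}$. So $T$
is $P^{O(1)}$-Lipschitz, and the same is true of its positively homogeneous extension to
all differences. Set $E(x,y):=T(x-y)$. Then (S1) and (S3) hold with $\Lambda=P^{O(1)}$.

Let $R_0:=4d/\kappa$, $(x,y)\in Y$ and $z:=x-y$. By Lemmas~\ref{lem:short}
and~\ref{lem:scales}, we have $\norm{f(z)}\ge\kappa\norm z$ if $\norm z<1$, and
$\norm{f(z)}\ge\kappa\norm z-2d\ge3\theta\norm z$ if $\norm z>R_0$. In both cases,
$E(x,y)=0$. In particular, $E$ is bounded by $\theta R_0$.

To estimate the Lipschitz constant of $E$ for $\varrho_{R_0+1}$, we may thus assume that
one of the two pairs has difference of norm at most $R_0$. Lemma~\ref{lem:truncate}
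covers pairs at distance less than one, and boundedness covers the others. This proves
(S2).
\end{proof}

To realise a block, we only have to reproduce $E$ on those pairs $(x,y)$ that the other
two blocks fail to separate. After a small perturbation, $x$ approximately determines
$y$ for these pairs. Indeed, a triple of points in a fibre depends on $d$ weights, while
a failure to separate it imposes at least $5d/4$ conditions.

\begin{lemma}[Induction step]\label{lem:step}
Given a $\Lambda$-scheme $(f,E)$ and $i\in\{1,2,3\}$, there is a $\Lambda^{90}$-scheme
$(f',E^*)$ in which $B_i$ is realised and $E^*_j=E_j$ for all $j\notin B_i$.
\end{lemma}

\begin{proof}
Recall that $\Lambda\ge2d\ge32$. Set
\[
 R:=\Lambda^4,\quad \epsilon:=\frac1{4\Lambda^2},\quad \eta:=\frac1{8\Lambda^3},\quad
 \sigma:=\Lambda^{-84},\quad \delta:=\Lambda^3\sigma,\quad \varrho:=\varrho_{R+1},
\]
and let $Y_0:=\{(x,y)\in Y:1/\Lambda\le\norm{x-y}\le R\}$.

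Let $(x,y)\in Y\setminus Y_0$ and $z:=x-y$. If $\norm z<1/\Lambda$, then $z$ is short and
$E(x,y)=0$. If $\norm z>R$, then Lemma~\ref{lem:scales} gives
$\norm{F(x,y)}_{(i)}\ge\norm z/\Lambda-2d\Lambda-\Lambda$. In either case,
$\norm{F(x,y)}_{(i)}\ge\norm z/(2\Lambda)$.

Let $p$ be a linear map with matrix entries in $[-1,1]$, to be chosen below. Put
$f':=f+\epsilon p$ and $F'(x,y):=f'(x-y)+E(x,y)$. Every difference $z$ satisfies
$\norm{\epsilon p(z)}\le\norm z/(4\Lambda)$. Therefore, $f'$ satisfies (S1) with
$2\Lambda$, and
\begin{align}
 \norm{F'(x,y)}_{(i)}&\ge\norm{x-y}/(4\Lambda) &&\text{on }Y\setminus Y_0,
 \label{eq:outside}\\
 \norm{F'(x,y)}&\ge1/(2\Lambda^2) &&\text{on }Y_0.\label{eq:inside}
\end{align}
If $(x,y)\in Y_0$ and $(x',y')\in Y$ are at $\varrho$-distance $s<1$, then
Lemma~\ref{lem:truncate} and (S2) yield
\begin{equation}\label{eq:FLip}
 \norm{F'(x,y)-F'(x',y')}\le\bigl(8d(\Lambda+1)+\Lambda\bigr)s\le\Lambda^3s .
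\end{equation}
The pairs for which we need the block $B_i$ form the set
\[
 Z:=\{(x,y)\in Y_0:\norm{F'(x,y)}_{(i)}\le\delta\}.
\]
This set is invariant under exchanging $x$ and $y$.

\medskip\noindent\emph{Claim 1.} We can choose $p$ such that, for all
$(x,y),(x',y')\in Z$,
\[
 \varrho(x,x')\le\sigma\implies\varrho(y,y')<\eta .
\]

\noindent\emph{Proof of Claim 1.} Let $\Omega$ be the set of all
$((x,y),(x',y'))\in Y_0\times Y_0$ with $\varrho(x,x')\le\sigma$ and
$\varrho(y,y')\ge\eta$. It does not depend on $p$. For each of its elements, choose
representations
\[
 x=[t,w],\qquad y=[t,v],\qquad y'=[t',v'],
\]
and put $y'':=[t,v']$. Then $(x,y'')\in Y$ and $\varrho(y',y'')\le\sigma$.
Lemma~\ref{lem:truncate} gives $\norm{x-y''}\ge1/\Lambda-2\sigma$, and we have
$\norm{y-y''}\ge\eta-\sigma$. So the points $x,y,y''$ are at mutual distances at least
$\eta/2$.

By \eqref{eq:words}, there is a position $k$ with $t_k\ge\eta/2$ and $v_k\ne v'_k$. One
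of these two letters differs from $w_k$. Hence there is an index $a\in[d]\times A$ at
which one of the vectors $x-y$, $x-y''$ vanishes, while the other has modulus at least
$\eta/2$.

Choose the entries of $p$ independently and uniformly in $[-1,1]$, and consider the $j$-th
row. First apply \eqref{eq:smallball} to the vector that vanishes at $a$. The resulting
event does not depend on $p_{ja}$. Then condition on all entries except $p_{ja}$ and apply
\eqref{eq:smallball} to the other vector. We obtain
\[
 \mathbb P\bigl(\abs{F'_j(x,y)}\le3\delta,\ \abs{F'_j(x,y'')}\le3\delta\bigr)
 \le\Bigl(\frac{6\delta}{\epsilon\eta}\Bigr)^2\le(\Lambda^{10}\sigma)^2 .
\]
The rows are independent, so
\begin{equation}\label{eq:triple}
 \mathbb P\bigl(\norm{F'(x,y)}_{(i)}\le3\delta,\ \norm{F'(x,y'')}_{(i)}\le3\delta\bigr)
 \le(\Lambda^{10}\sigma)^{5d/4}.
\end{equation}

Partition $[0,R+1]^d$ into at most $(2R/\sigma)^d$ cubes of side at most $\sigma$. The
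\emph{type} of an element of $\Omega$ consists of the words $w,v,v'$ and the cube
containing $t\wedge(R+1)$. There are at most
$P^{3d}(2R/\sigma)^d\le(\Lambda^8/\sigma)^d$ types. Fix a representative of each type
that occurs. Since
\[
 (\Lambda^8/\sigma)^d(\Lambda^{10}\sigma)^{5d/4}=\Lambda^{-d/2}<1,
\]
we can choose $p$ so that the event in \eqref{eq:triple} fails for every representative.

Suppose that $((x,y),(x',y'))\in\Omega\cap(Z\times Z)$, and let $\bar x,\bar y,\bar y''$
be the three points associated with the representative of its type. Then
\[
 \varrho\bigl((x,y),(\bar x,\bar y)\bigr)\le\sigma,\qquad
 \varrho\bigl((x',y'),(\bar x,\bar y'')\bigr)\le2\sigma .
\]
By \eqref{eq:FLip}, both $\norm{F'(\bar x,\bar y)}_{(i)}$ and
$\norm{F'(\bar x,\bar y'')}_{(i)}$ are at most $3\delta$. This contradicts the choice of
$p$ and proves Claim~1.

\medskip
Fix such a $p$ and let $\zeta:=\sigma\eta/4$. Define $S:X_1\to X_1$ by applying the
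function
\[
 a\mapsto\min\{a,\max\{2a-2\zeta,0\}\}
\]
to every entry. This function is non-decreasing and fixes $0$ and $1$, so $S$ does map
$X_1$ to itself. Moreover, $S$ is $2$-Lipschitz for $\varrho$ and $\varrho(Sx,x)\le\zeta$.
Since $S$ erases all weights of size at most $\zeta$,
\begin{equation}\label{eq:erase}
 (x,y)\in Y,\ \norm{x-y}\le\zeta\implies Sx=Sy .
\end{equation}
By total boundedness, there is a finite set $Z_0\subseteq Z$ such that every $(x,y)\in Z$
admits $(x_0,y_0)\in Z_0$ with $\varrho(x,x_0)\le\zeta$. For $j\in B_i$ and $x\in X_1$, we
use a version of McShane's extension formula \cite{McS}:
\[
 u_j(x):=\min\Bigl\{\Lambda,\ \min_{(x_0,y_0)\in Z_0}
 \Bigl(\frac12E_j(x_0,y_0)+\frac\Lambda\sigma\,\varrho(Sx,x_0)\Bigr)\Bigr\}.
\]
Here an empty minimum is $+\infty$. The function $u_j$ takes values in
$[-\Lambda,\Lambda]$, is $(2\Lambda/\sigma)$-Lipschitz for $\varrho$, and is built from
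affine functions in the required way.

\medskip\noindent\emph{Claim 2.} If $(x,y)\in Z$ and $j\in B_i$, then
$\abs{u_j(x)-\frac12E_j(x,y)}\le\Lambda\eta$.

\medskip\noindent\emph{Proof of Claim 2.} Replacing $Sx$ by $x$ changes each term of the
inner minimum by at most $\Lambda\zeta/\sigma=\Lambda\eta/4$. After this replacement, a
term with $\varrho(x,x_0)>\sigma$ is at least $\Lambda/2\ge\frac12E_j(x,y)$. If
$\varrho(x,x_0)\le\sigma$, then Claim~1 and (S2) give
$\abs{E_j(x_0,y_0)-E_j(x,y)}\le\Lambda\eta$. So every term is at least
$\frac12E_j(x,y)-\Lambda\eta/2$, and a term with $\varrho(x,x_0)\le\zeta$ is at most
$\frac12E_j(x,y)+3\Lambda\eta/4$. Since $\frac12E_j(x,y)\le\Lambda$, Claim~2 follows.

\medskip
Define $E^*_j(x,y):=u_j(x)-u_j(y)$ for $j\in B_i$ and $E^*_j:=E_j$ otherwise. Property
(S2) holds with $\Lambda^{90}$ by \eqref{eq:erase}, because $\zeta\ge\Lambda^{-88}$ and
$4\Lambda/\sigma\le\Lambda^{86}$.

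It remains to check (S3) for $F^*(x,y):=f'(x-y)+E^*(x,y)$. Outside $B_i$, its coordinates
agree with those of $F'$. So \eqref{eq:outside} takes care of $Y\setminus Y_0$, and
$\norm{F^*}>\delta$ on $Y_0\setminus Z$. For $(x,y)\in Z$, apply Claim~2 to both $(x,y)$
and $(y,x)$. Since $E$ is antisymmetric, we get
\[
 \norm{F^*(x,y)-F'(x,y)}\le2\Lambda\eta=1/(4\Lambda^2).
\]
Together with \eqref{eq:inside}, this gives $\norm{F^*}\ge1/(4\Lambda^2)\ge\delta$ on $Z$.
Hence
\[
 \norm{F^*(x,y)}\ge\frac\delta R\norm{x-y}=\Lambda^{-85}\norm{x-y}
\]
throughout $Y_0$.
\end{proof}

We can now assemble the embedding.

\begin{proof}[Proof of Proposition~\ref{prop:words}]
It suffices to construct a positively homogeneous, piecewise linear map $q:X\to\R^d$ that
is $L$-Lipschitz and satisfies $\norm{q(x)-q(y)}\ge c\norm{x-y}$ whenever
$\tau(x)=\tau(y)$, with $L$ and $1/c$ bounded by $P^{O(1)}$. Indeed, by \eqref{eq:words},
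Lemma~\ref{lem:fibres} then shows that $(\tau,q/L)$ has distortion at most $2(1+L/c)$.

If $d<16$, number the letters occurring in each position by distinct integers between $1$
and $\abs W\le P^{15}$. Let $q_k([t,w])$ be $t_k$ times the number of $w_k$. This works
with $c=1$ and $L=2\abs W$.

Let $d\ge16$. Start with Lemma~\ref{lem:base} and apply Lemma~\ref{lem:step} for
$i=1,2,3$. Each application leaves the other two blocks of $E$ unchanged. We thus obtain a
$\Lambda$-scheme $(f,E)$ with $\Lambda=P^{O(1)}$ and $E(x,y)=u(x)-u(y)$, where
$u:X_1\to[-\Lambda,\Lambda]^d$ is $\Lambda$-Lipschitz for $\varrho_\Lambda$. Put
\[
 \bar u(x):=\begin{cases}r(x)\,u\bigl(x/r(x)\bigr)&\text{if }r(x)>0,\\
 0&\text{if }r(x)=0,\end{cases}\qquad q:=f+\bar u .
\]
The map $\bar u$ is positively homogeneous. It is piecewise linear, since it arises from
the formula for $u$ by multiplying all constant terms by $r(x)$.

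Let $x,x'\in X$ and suppose that $r:=r(x)\ge r':=r(x')>0$. Then
\[
 \varrho_\Lambda(x/r,x'/r')\le\frac{\norm{x-x'}}r+\Lambda\Bigl(1-\frac{r'}r\Bigr)
 \le\frac{1+\Lambda}r\norm{x-x'},
\]
and consequently
\[
 \norm{\bar u(x)-\bar u(x')}\le\Lambda(r-r')+r'\Lambda\,\varrho_\Lambda(x/r,x'/r')
 \le\Lambda(2+\Lambda)\norm{x-x'} .
\]
The last bound also holds if $r'=0$, because then
$\norm{\bar u(x)}\le\Lambda r\le\Lambda\norm{x-x'}$. So we may take
$L=2d\Lambda+\Lambda(2+\Lambda)$.

Finally, let $\tau(x)=\tau(y)$ and $r:=r(x)$. If $r>0$, then $q(x)-q(y)=rF(x/r,y/r)$ and
(S3) applies. If $r=0$, then $x-y$ is short, $q(x)-q(y)=f(x-y)$ and (S1) applies. So we
may take $c=1/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $v=v_0+v_1$ according to $V=V^G\oplus V_1$, so that
\[
 \dist(v,w)^2=\norm{v_0-w_0}_V^2+\dist(v_1,w_1)^2 .
\]
We may assume that $d_1:=d-d_G$ is positive. Lemmas~\ref{lem:chart} and~\ref{lem:twice}
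give an invariant map $\iota:V_1\to X(W)$ of distortion at most $8Qd^4$, where the words
have length $d_1$ and $\abs W\le(Qd^2)^{d_1}$. Compose it with the map from
Proposition~\ref{prop:words} for $P:=Qd^2$, and pass from the maximum norm to the Euclidean
norm. The result is an invariant, positively homogeneous, piecewise linear map
$h_1:V_1\to\R^{2d_1}$ of distortion at most
\[
 8Qd^4\cdot(Qd^2)^{C_1}\cdot\sqrt{2d}.
\]
Rescale $h_1$ to have Lipschitz constant one. Then $h(v):=(v_0,h_1(v_1))$ obeys the same
bound and takes values in a Euclidean space of dimension $d_G+2d_1=2d-d_G$. The number $Q$
depends only on $G$, and equals two for signed permutations.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin.
On signal reconstruction without phase.
\emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

\bibitem{BHS} R.~Balan, N.~Haghani and M.~Singh.
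Permutation invariant representations with applications to graph deep learning.
arXiv:2203.07546.

\bibitem{BT1} R.~Balan and E.~Tsoukanis.
$G$-invariant representations using coorbits: bi-Lipschitz properties.
arXiv:2308.11784.

\bibitem{BT2} R.~Balan and E.~Tsoukanis.
$G$-invariant representations using coorbits: injectivity properties.
arXiv:2310.16365.

\bibitem{BTW} R.~Balan, E.~Tsoukanis and M.~Wellershoff.
Stability of sorting based embeddings. arXiv:2410.05446.

\bibitem{BW} R.~Balan and Y.~Wang.
Invertibility and robustness of phaseless reconstruction.
\emph{Appl. Comput. Harmon. Anal.} 38 (2015), 469--488.

\bibitem{BCMN} A.~S.~Bandeira, J.~Cahill, D.~G.~Mixon and A.~A.~Nelson.
Saving phase: injectivity and stability for phase retrieval.
\emph{Appl. Comput. Harmon. Anal.} 37 (2014), 106--125.

\bibitem{Bre} G.~E.~Bredon.
\emph{Introduction to Compact Transformation Groups}. Academic Press, 1972.

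\bibitem{CIMP} J.~Cahill, J.~W.~Iverson, D.~G.~Mixon and D.~Packer.
Group-invariant max filtering. arXiv:2205.14039.

\bibitem{CIMW} J.~Cahill, J.~W.~Iverson, D.~G.~Mixon and N.~Willey.
Approximation theorems in bilipschitz invariant theory. arXiv:2603.23643.

\bibitem{DG} N.~Dym and S.~J.~Gortler.
Low-dimensional invariant embeddings for universal geometric learning.
\emph{Found. Comput. Math.} 25 (2025).

\bibitem{DWTLB} N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy and R.~Balan.
Quantitative bounds for sorting-based permutation-invariant embeddings.
arXiv:2510.22186.

\bibitem{GE} M.~Gromov and Ya.~Eliashberg.
Removal of singularities of smooth mappings.
\emph{Math. USSR Izv.} 5 (1971), 615--639.

\bibitem{GG} M.~Gromov and L.~Guth.
Generalizations of the Kolmogorov--Barzdin embedding estimates.
\emph{Duke Math. J.} 161 (2012), 2549--2603.

\bibitem{HR} C.~R.~Hobby and J.~R.~Rice.
A moment problem in $L_1$ approximation.
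\emph{Proc. Amer. Math. Soc.} 16 (1965), 665--670.

\bibitem{Hopf} H.~Hopf.
Ein topologischer Beitrag zur reellen Algebra.
\emph{Comment. Math. Helv.} 13 (1940/41), 219--239.

\bibitem{Kas} P.~W.~Kasteleyn.
Dimer statistics and phase transitions.
\emph{J. Math. Phys.} 4 (1963), 287--293.

\bibitem{KN} S.~Khot and A.~Naor.
Nonembeddability theorems via Fourier analysis.
\emph{Math. Ann.} 334 (2006), 821--852.

\bibitem{McS} E.~J.~McShane.
Extension of range of functions.
\emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{MQ} D.~G.~Mixon and Y.~Qaddura.
Injectivity, stability, and positive definiteness of max filtering.
arXiv:2212.11156.

\bibitem{Sch} R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition.
Cambridge University Press, 2014.

\bibitem{Sz} A.~Sz\H{u}cs.
The Gromov--Eliashberg proof of Haefliger's theorem.
\emph{Studia Sci. Math. Hungar.} 17 (1982), 303--318.

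\bibitem{T} E.~Tsoukanis.
Distortion of random max filters over reflection groups. arXiv:2611.00305.

\end{thebibliography}

\end{document}
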